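# Ordered Stick-Breaking Prior: Predictive Probabilities from a Single Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the formula of Das, Bansal and Bhattacharyya (2015) for the predictive probability functions (PPFs) of the *ordered stick-breaking process* (OSBP). Earlier derivations first determine a distribution, such as the posterior of the stick or the law of the partition, and then apply formulas for Beta moments. We instead compare two events: the next label equals $j$, or it exceeds $j$. A weighted difference of their probabilities is the integral of a derivative and vanishes, which determines the PPFs. The proof covers all parameter values and uses only the form of the Beta density.

## 1. Introduction

Stick-breaking priors (Ishwaran & James, 2001) are a standard ingredient of Bayesian nonparametric models. A collapsed Gibbs sampler for such a model needs the law of the next label given the previous labels, with the weights integrated out. These conditional probabilities are the PPFs.

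Das et al. (2015) use OSBP, whose atoms are numbered as they appear, as a prior on a stream of mini-batches. Their main theorem, Theorem 3, gives its PPFs in closed form for arbitrary Beta parameters, and their sampler SUMO rests on it. The formula can also be obtained from earlier work on partially exchangeable partitions (Pitman, 1995; Gnedin, 2006). Both routes compute more than prediction requires. Our goal is to reach the formula directly.

**Contributions.** The main contribution is a proof of Theorem 3 from one **balance identity** (Lemma 1). It identifies no posterior, evaluates no normalizing constant or moment, and does not compute the marginal probability of the observed labels. The complete proof is §S.1. For completeness we also prove the other three theorems of Das et al. by short standard arguments. The theorems are theirs, and we keep their theorem numbers.

**Structure of the paper.** Section 2 defines OSBP and states its properties and PPFs. Section 3 treats the mixture model behind SUMO, and Section 4 compares our proof with earlier ones. All proofs are in the supplementary material following the references.

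**Notation.** We write $[k]=\{1,\dots,k\}$ and $z_{1:t}=(z_1,\dots,z_t)$. Probability and expectation are $p$ and $\mathbb E$, and $\delta_y$ is the unit mass at $y$. The base measure $\Gamma$ is a probability measure that gives zero mass to every point.

## 2. Ordered stick-breaking process: Prediction one label at a time

### 2.1. Preliminaries

**Stick-breaking weights.** Fix $0<\mu_j<1$ and $\nu_j>0$ for $j\ge1$. Let $v=(v_j)$ be independent variables with $v_j\sim Beta(\mu_j\nu_j,(1-\mu_j)\nu_j)$. Thus the density of $v_j$ on $(0,1)$ is proportional to

$$x^{\mu_j\nu_j-1}(1-x)^{(1-\mu_j)\nu_j-1}.\tag{1}$$

Put $\alpha_0=1$ and

$$\rho_j=v_j\,\alpha_{j-1},\qquad \alpha_j=(1-v_j)\,\alpha_{j-1}.\tag{2}$$

Then $\alpha_j=\prod_{l\le j}(1-v_l)=1-\sum_{l\le j}\rho_l$.

### 2.2. Ordered stick-breaking process

Let $Q_1,\dots,Q_{k_{t-1}}$ be the distinct values among $G_{1:t-1}$ in order of appearance, with $k_0=0$. Given $v$ and $G_{1:t-1}$, OSBP draws $G_t$ from

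$$P_t=\sum_{j=1}^{k_{t-1}}\rho_j\delta_{Q_j}+\alpha_{k_{t-1}}\Gamma .$$

Define the *label* $z_t$ by $G_t=Q_{z_t}$. A draw from $\Gamma$ is almost surely new, so

$$p(z_t=i\mid z_{1:t-1},v)=\begin{cases}v_i\,\alpha_{i-1},& i\le k_{t-1}\quad\text{(a repeat)},\\ \alpha_{i-1},& i=k_{t-1}+1\quad\text{(a first appearance)}.\end{cases}\tag{3}$$

### 2.3. Properties of OSBP

The first two theorems concern the unused mass $\alpha_k$. Neither is needed for the PPFs.

**Theorem 1.** *Almost surely $k_t\to\infty$. Let $P^*=\sum_{j\ge1}\rho_j\delta_{Q_j}$. Almost surely on the event $\sum_j\rho_j=1$, we have $P_t\to P^*$ in total variation.*

*Proof.* Given in §S.2. □

**Theorem 2.** *Suppose $\mu_j>1/2$ for all $j$. If $0<\epsilon<1$ and $k\ge 2\log_2(1/\epsilon)$, then $p(\alpha_k\le\epsilon)>1-\epsilon$.*

*Proof.* Given in §S.2. □

### 2.4. Predictive probability functions for OSBP

Fix $t\ge2$ and a possible value of $z_{1:t-1}$, with $k=k_{t-1}$ distinct labels. Let $E$ be the event that this history occurs. For $j\in[k]$, let $g_j$ count the entries of the history equal to $j$, and let $h_j=\sum_{l>j}g_l$ count those greater than $j$. The PPFs are

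$$\pi_j=p(z_t=j\mid E)\quad(j\in[k]),\qquad \sigma_k=p(z_t=k+1\mid E).$$

Set

$$a_j=\mu_j\nu_j+g_j-1,\qquad b_j=(1-\mu_j)\nu_j+h_j .$$

Both numbers are positive, since $g_j\ge1$ and $h_j\ge 0$.

**Lemma 1 (balance).** *For every $j\in[k]$,*

$$a_j\;p(E,\ z_t>j)=b_j\;p(E,\ z_t=j).$$

*Proof.* Given in §S.1, where the difference of the two sides is shown to be a multiple of $\int_0^1\frac{d}{dx}\big[x^{a_j}(1-x)^{b_j}\big]dx=0$. □

In words, the probability that reaches label $j$ is divided in the ratio $a_j:b_j$ between stopping there and moving on. Applying this at $j=1,\dots,k$ gives the main theorem.

**Theorem 3.** *For all parameters as in Section 2.1, every possible history and every $j\in[k]$,*

$$\pi_j=\frac{\mu_j\nu_j+g_j-1}{\nu_j+g_j+h_j-1}\prod_{l=1}^{j-1}\frac{(1-\mu_l)\nu_l+h_l}{\nu_l+g_l+h_l-1},\qquad
\sigma_k=\prod_{l=1}^{k}\frac{(1-\mu_l)\nu_l+h_l}{\nu_l+g_l+h_l-1}.$$

*Proof.* Given in §S.1. □

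As an example, take $v_j\sim Beta(1-d,\theta+jd)$ with $0\le d<1$ and $\theta>-d$. Then $a_j+b_j=b_{j-1}$, where $b_0=\theta+t-1$. The products telescope to the Pitman–Yor rule $\pi_j=(g_j-d)/(\theta+t-1)$ and $\sigma_k=(\theta+kd)/(\theta+t-1)$.

## 3. OSBP as a prior on mini-batches

Fix a probability measure $H$, a kernel $f$ and numbers $\gamma_j>0$. The model behind SUMO draws labels from Eq. (3) and, independently of the labels, Dirichlet processes $Q_j\sim DP(\gamma_j,H)$. Observation $i$ of mini-batch $t$ is generated by $\phi_{ti}\sim Q_{z_t}$ and $x_{ti}\sim f(\phi_{ti})$. The ordinary Dirichlet process mixture model (DPMM) with concentration $c$ draws $G\sim DP(c,H)$, then $\phi\sim G$ and $x\sim f(\phi)$.

**Theorem 4.** *For all $t$, $i$ and $c>0$, the observation $x_{ti}$ has the same marginal law as one observation from the DPMM with concentration $c$. This also holds conditionally on the labels.*

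*Proof.* Given in §S.3. □

Das et al. state this for three particular choices of $c$: one at finite $t$, one with high probability, and one as $t\to\infty$. All three are covered. The theorem concerns a single observation and asserts nothing about joint laws.

## 4. Related work

**Earlier derivations.** We know of three routes to Theorem 3.

1. *Through the posterior.* Das et al. first find the posterior law of each $v_j$ (their Lemma 2). The PPFs then follow from posterior independence and the formula for a Beta mean. Our description is based on their main text.

2. *Through the partition law.* The labels in Eq. (3) form a partially exchangeable partition in the sense of Pitman (1995). For independent $v_j$, the probability of a history factors into mixed moments (Gnedin et al., 2009, Eqs. (22)–(23)). Gnedin (2006, Section 6) evaluates these for arbitrary Beta parameters. Theorem 3 follows by dividing two such expressions and cancelling rising factorials, for an old label and for a new one. This is the closest earlier work and the shortest earlier route we know.

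3. *Through urns.* Pitman's Construction 16, recalled by Gnedin et al. (2009, Section 3), generates the partition with one sequence of coin tosses per label. One can replace each Beta coin by a Pólya urn and multiply the urns' prediction rules.

**Comparison.** These routes are already short, and we share with them the count of how often $v_j$ and $1-v_j$ occur. After that count, each builds a joint description of all $k$ labels and invokes a separate result about the Beta distribution: its mean, its mixed moments or its urn representation. Our proof replaces both steps with one derivative. Some such calculation is unavoidable, because at $t=2$ Theorem 3 is exactly the formula $\mathbb E[v_1]=\mu_1$. The calculation that gives this first case now gives the whole theorem.

The proof of Lemma 1 also uses less of the model. It needs only that $v_j$ is Beta and independent of the other fractions. Those fractions may have any joint law, in which case the probability of the history need not factor.

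**Origin of the ideas.** Obtaining an expectation by integrating a derivative to zero is classical. Diaconis & Ylvisaker (1979) use it for conjugate priors, and our integral is the Beta Stein identity with a constant test function (see Goldstein & Reinert, 2013). Recovering a discrete law from its stopping probabilities is standard in survival analysis (see Hjort, 1990). Our contribution is to apply these devices directly to the two events in Lemma 1.

## 5. Conclusion

The PPFs of OSBP are determined by one linear relation per label. Each relation holds because $x^{a}(1-x)^{b}$ vanishes at both ends of the unit interval. This proves the prediction rule in full generality without determining the posterior or the partition law.

## Supplementary material

### S.1. Proof of the main theorem

**Proof of Lemma 1.** Write $x=v_j$, $a=a_j$ and $b=b_j$. Given $v$, the probability of $E\cap\{z_t\ge j\}$ is $\alpha_{j-1}$ times the product of the $t-1$ factors that Eq. (3) assigns to the history. In this product:

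- each of the $g_j-1$ repeats of label $j$ contributes one factor $x$;
- each of the $h_j$ entries greater than $j$, new or repeated, contributes one factor $1-x$;
- nothing else involves $x$.

Multiplying by the density (1) of $v_j$ gives $C\,x^{a-1}(1-x)^{b-1}$, where $C$ is a bounded function of the other $v_l$. By Eq. (2), the fraction $x$ of this belongs to $\{z_t=j\}$ and the fraction $1-x$ belongs to $\{z_t>j\}$. Since $v_j$ is independent of the other $v_l$, and $a,b>0$,

$$
\begin{aligned}
a\,p(E,\,z_t>j)-b\,p(E,\,z_t=j)
&=\mathbb E[C]\int_0^1\big(a(1-x)-bx\big)\,x^{a-1}(1-x)^{b-1}\,dx\\
&=\mathbb E[C]\,\Big[x^{a}(1-x)^{b}\Big]_0^1=0.\qquad\square
\end{aligned}
$$

**Proof of Theorem 3.** The factors in Eq. (3) are almost surely positive, so $p(E)>0$. Put $S_j=p(z_t>j\mid E)$, so that $S_0=1$ and $S_k=\sigma_k$. We have $\pi_j+S_j=S_{j-1}$, and Lemma 1 gives $a_jS_j=b_j\pi_j$. Hence

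$$\pi_j=\frac{a_j}{a_j+b_j}\,S_{j-1},\qquad S_j=\frac{b_j}{a_j+b_j}\,S_{j-1}.$$

Iterating, with $a_j+b_j=\nu_j+g_j+h_j-1$, gives both formulas. □

### S.2. Proofs of the properties of OSBP

**Proof of Theorem 1.** Condition on $v$. Almost surely every $\alpha_k$ is positive. From any time at which $k$ labels are present, the probability of no new label in the next $n$ steps is $(1-\alpha_k)^n$, which tends to $0$. A countable union over times and $k$ shows that $k_t\to\infty$ almost surely.

With $k=k_{t-1}$, we have $P_t-P^*=\alpha_k\Gamma-\sum_{j>k}\rho_j\delta_{Q_j}$. When $\sum_j\rho_j=1$, the two measures on the right both have mass $\alpha_k=\sum_{j>k}\rho_j$. Therefore $\sup_B|P_t(B)-P^*(B)|\le\alpha_{k_{t-1}}\to0$. □

**Proof of Theorem 2.** By independence, $\mathbb E[\alpha_k]=\prod_{j\le k}(1-\mu_j)<2^{-k}\le\epsilon^2$. Markov's inequality gives $p(\alpha_k>\epsilon)<\epsilon$. □

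### S.3. Proof of Theorem 4

Let $G\sim DP(c,H)$ and let $B$ be measurable. By the definition of the Dirichlet process (Ferguson, 1973), $G(B)\sim Beta(cH(B),c(1-H(B)))$, read as the constant $H(B)$ when $H(B)\in\{0,1\}$. Thus $\mathbb E[G(B)]=H(B)$ for every $c>0$, so $\phi$ has law $H$ in the DPMM.

The $Q_j$ are independent of the label sequence $z$, so likewise

$$p(\phi_{ti}\in B\mid z)=\mathbb E[Q_{z_t}(B)\mid z]=H(B).$$

In both models the observation therefore has law $\int f(\phi)\,H(d\phi)$. □
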